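# Signal Recovery With Centralized Sampling and the Value of Knowing the Number of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of the signals among $m$ independent data streams is studied when a fixed total number of observations may be allocated to the streams in an arbitrary adaptive way. The optimal probability of recovery is determined up to errors that are polynomially small in $m$, uniformly in the budget, the number of signals and the two densities. When the number of signals, $s$, is known, the optimal time to recovery is distributed as the optimal expected sample size of a single binary test, evaluated at two independent Beta-distributed error levels. This law is attained by a novel procedure that lets the current number of discoveries decide which kind of error to search for. When $s$ is unknown, a decentralized procedure preceded by a short pilot is locally minimax. Without sparsity, the two answers differ: the limit law is a sum of two Gumbel variables in the first case and a single Gumbel variable in the second. If both Kullback–Leibler divergences equal $I$, the means of the two laws differ by asymptotically $I^{-1}\log\binom ms$ observations in total. Prior bounds on $s$ that are $d$ apart are shown to have a value of order $d^{-2}$, and the sharp constant is found.

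## I. Introduction

Signal recovery is the task of deciding which of many data streams follow an alternative density (*signals*) and which follow a null density (*noises*). A procedure is *decentralized* if it applies the same sequential test to every stream separately. It is *centralized* if all past data may be used to choose the next stream to observe and to make the final decisions.

As the number of streams, $m$, goes to infinity, the decentralized problem was solved to a first-order approximation by Malloy and Nowak [1], for a known and sparse number of signals. Xing and Fellouris [2] removed the sparsity condition, replaced the known number of signals by a lower and an upper bound, and allowed for generalized familywise errors [3]. They left the centralized formulation open, and pointed out that sharing data among streams may help precisely when such bounds are available.

For centralized procedures, Castro [4] obtained lower bounds for the expected number of errors in a Gaussian model. For noisy queries of a bit string, related problems have been solved up to constant factors [5], [6] and to first order [7]. Another line of work keeps $m$ fixed and lets the error probabilities vanish [8]–[11], where second-order results are also available [12]. However, if a positive fraction of the streams are signals, the required number of observations is of order $m\log m$, while the probability of recovery rises from 0 to 1 within a window of width of order $m$. None of these results describes that window, and it is there that centralization turns out to matter.

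The first goal of this work is to find the optimal probability of recovery among all centralized procedures when the number of signals is known. We show that it equals the probability that a single binary test can afford two *random* error levels (Theorems III.1 and IV.1). No sparsity or moment condition is needed, and the densities may change with $m$.

The second goal is to determine what prior bounds $l\le s\le u$ on the number of signals are worth. If $u-l\le1$, they are as good as exact knowledge. If $u-l\to\infty$, a decentralized procedure cannot be improved in the minimax sense (Theorem V.1). In between, the gain from centralization obeys an inverse-square law with an explicit constant (Theorem VI.1).

Several ideas are borrowed. The comparison of separable and unrestricted rules goes back to compound decision theory [13]. Disclosing information for free in a lower bound is a device of [5], [7]. The Poisson representation is a discrete version of Meyer's time change [14]. Sampling the currently most suspicious stream is the "follow-the-leader" rule of [15], [8]. The weight function behind the inverse-square law is the one used by Levit [16] and Bickel [17] for a bounded normal mean.

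Section II collects facts on binary testing. Section III formulates the high-dimensional problem and bounds the performance of every procedure, and Section IV introduces a procedure that attains this bound. Section V treats an unknown number of signals and Section VI the value of prior bounds. Section VII concludes. The proofs are in Appendices A–E.

We close with some notation. We write $[m]=\{1,\dots,m\}$ and $x\wedge y=\min\{x,y\}$. Two positive integers $\kappa_1,\kappa_2$ are fixed throughout. Except in Section VI and Appendix E, the meaning of "$m$ large" and the constants in $O(\cdot)$ depend only on $\kappa_1,\kappa_2$. An event is *negligible* if its probability is $O(m^{-k})$ for every fixed $k$. Finally,
$$\varepsilon=m^{-1/25},\qquad K=m^{1/24},\qquad \gamma=K/m,\qquad \delta=m^{-1/4},\qquad \eta=m^{-3/4}.$$

## II. Binary testing

### A. Problem formulation

Let $X_1,X_2,\dots$ be iid with density $f_0$ under $\mathsf P_0$ and $f_1$ under $\mathsf P_1$. We assume only that the two densities define distinct, mutually absolutely continuous distributions. Let $\Lambda_k$ be the log-likelihood ratio of the first $k$ observations, and let $\mathsf P_q=(1-q)\mathsf P_0+q\mathsf P_1$. Under this mixture, the posterior probability of $f_1$ is
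$$p_k=\frac{qe^{\Lambda_k}}{1-q+qe^{\Lambda_k}}.$$

A test $(T,D)$ consists of a stopping time and a decision in $\{0,1\}$. It may be randomized and may stop at time 0. For $a=(a_1,a_2)$, let
$$\mathcal L_q(a)=\inf\{\mathsf E_q[T]:\ \mathsf P_0(D=1)\le a_1,\ \mathsf P_1(D=0)\le a_2\},\qquad \inf\emptyset=\infty .$$
This function is non-increasing in each argument and, by randomization, convex.

The natural unit of sample size is
$$n_0=\lceil 1/|\log\rho|\rceil,\qquad\text{where }\ \rho=\mathsf E_0[e^{\Lambda_1/2}]\in(0,1).$$
Set $n_1=n_0\lceil5\log m\rceil$. By a *check* we mean the test that takes $n_1$ observations and decides by the sign of their log-likelihood ratio. By Markov's inequality, both of its error probabilities are at most $\rho^{n_1}\le m^{-5}$.

Any test can be *truncated* at $n_1$, deciding by the sign of $\Lambda_{n_1}$ if it has not yet stopped. This adds at most $m^{-5}$ to each error probability. Consequently,
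$$\mathcal L_q(a_1+m^{-5},a_2+m^{-5})\le \mathcal L_{q'}(a)+n_1|q-q'|. \tag{1}$$

### B. The Sequential Probability Ratio Test

An SPRT *with levels* $(g_1,g_2)$ selects $f_1$ when $1-p_k<g_1$, selects $f_0$ when $p_k<g_2$, and continues when $g_2<p_k<1-g_1$. On a boundary it may take either adjacent action. For $x=(x_1,x_2)\in[0,\infty)^2$, define the Bayes risk
$$U_x(p)=\inf_{(T,D)}\big\{\mathsf E_p[T]+x_1(1-p)\mathsf P_0(D=1)+x_2\,p\,\mathsf P_1(D=0)\big\},$$
and let $U_x^+(p)$ be the same infimum over tests with $T\ge1$. Both are concave in $p$. It is classical [18, Ch. 7] that
$$U_x(p)=\min\{x_1(1-p),\ x_2p,\ U_x^+(p)\},\qquad U_x^+(p)=1+\mathsf E_p[U_x(p_1)], \tag{2}$$
and that a test which always takes a minimizing action in (2) attains $U_x$.

The next lemma is a quantitative form of the argument behind the Wald–Wolfowitz theorem [19], [20, Sec. 3.12].

**Lemma II.1.** *Let $m$ be large, $q\in[1/m,1-1/m]$ and $\mathcal X=[0,n_0m^4]^2$.*

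*(i) For $x\in\mathcal X$, we have $0\le U_x\le U_x^+\le2n_1$.*

*(ii) If $a_1,a_2\ge m^{-2}$, there is an $x\in\mathcal X$ with $U_x(q)=\mathcal L_q(a)+x_1(1-q)a_1+x_2qa_2$.*

*(iii) If $g_1,g_2\in[m^{-3},1/4]$, there is an $x\in\mathcal X$ with $x_i\le2n_1/g_i$ such that every SPRT with levels $(g_1,g_2)$ attains $U_x(q)$.*

*Proof:* See Appendix A. ∎

## III. High-dimensional testing

### A. Problem formulation

There are $m$ independent streams of iid observations. Under $\mathsf P_A$, the streams in $A\subseteq[m]$ have density $f_1$ and the others $f_0$. We denote by $\bar{\mathsf P}_s$ the joint law of $A$ and the data when $A$ is uniform among the sets of size $s$.

A *procedure with budget $n$* takes at most $mn$ observations, one at a time, and then outputs a set $\hat A$. The choice of each stream, and the output, may depend on all previous data and on an independent random seed. The procedure *succeeds* if
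$$|\hat A\setminus A|<\kappa_1\quad\text{and}\quad|A\setminus\hat A|<\kappa_2 .$$
Exact recovery corresponds to $\kappa_1=\kappa_2=1$. Given prior bounds $l\le u$, the optimal performance is
$$\mathcal S_m(l,u;n)=\sup\ \min_{l\le|A|\le u}\mathsf P_A(\text{success}),$$
where the supremum is over all procedures with budget $n$.

**Remark:** In [1], [2], the total sample size is measured in expectation. For parallel SPRTs this makes little difference, because the total is concentrated. A centralized procedure, however, could lower its expected cost simply by abandoning the experiment with some probability. A deterministic budget excludes this.

### B. Two benchmarks

Given $s$, put $r_1=m-s$ and $r_2=s$. Call $s$ *admissible* if $r_i\ge\kappa_i$ for $i=1,2$. Let $B_1,B_2$ be independent, where $B_i$ is the $\kappa_i$-th smallest of $r_i$ independent uniform variables on $(0,1)$. Thus
$$B_i\sim\mathrm{Beta}(\kappa_i,\ r_i-\kappa_i+1),\qquad \mathsf P(B_i>a)=\mathsf P(\mathrm{Bin}(r_i,a)<\kappa_i).$$
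We define
$$\Phi_s(n)=\sup\{\mathsf P(B_1>a_1,\ B_2>a_2):\ \mathcal L_{s/m}(a_1,a_2)\le n\},$$
$$\Psi_s(n)=\mathsf P\big(\mathcal L_{s/m}(B_1,B_2)\le n\big),$$
both being zero for $n<0$.

The first is the optimal success probability of a decentralized procedure with expected average sample size $n$. Indeed, the per-stream error levels in [2] with $l=u=s$ are quantiles of $B_1$ and $B_2$. Geometrically, $\Psi_s(n)$ is the probability of the region $\{\mathcal L_{s/m}\le n\}$, whereas $\Phi_s(n)$ is the probability of the best quadrant inside it. In particular, $\Phi_s\le\Psi_s$.

### C. A bound for all procedures

**Theorem III.1.** *Let $m$ be large. For all $f_0,f_1$, all admissible $s$, all $n\ge0$ and every procedure with budget $n$,*
$$\bar{\mathsf P}_s(\text{success})\le\Psi_s(n+n_0\varepsilon)+\varepsilon .$$

*Proof:* See Appendix B. ∎

**Remark:** The theorem also constrains procedures with a random total sample size $N$. If the failure probability is at most $\alpha$, then interrupting the procedure at $mn$ gives $\bar{\mathsf P}_s(N\le mn)\le\Psi_s(n+n_0\varepsilon)+\varepsilon+\alpha$ for every $n$.

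## IV. The Count-Steered Search

### A. Description

Fix $q\in(0,1)$, and let $p^j_k$ be the posterior probability of stream $j$ after $k$ of its own observations. Define
$$\tau_j=\inf\{k\ge0:\ p_k^j\notin(\gamma,1-\gamma)\}.$$
Stream $j$ belongs to *group 1* if $p^j_{\tau_j}\ge1-\gamma$, and to *group 2* otherwise. It is *misplaced* if it is a noise in group 1 or a signal in group 2.

For $k\ge\tau_j$, the *doubt* $\omega^j_k$ is $1-p^j_k$ in group 1 and $p^j_k$ in group 2. This is the posterior probability of being misplaced. The stream is *flagged* at
$$\sigma_j=\inf\{k\ge\tau_j:\ \omega^j_k>\eta\}.$$
To break ties, we draw independent uniform variables $\zeta_j$. The *key* of stream $j$ is the pair $(\omega^j_k,\zeta_j)$, and keys are ordered lexicographically.

The *Count-Steered Search (CSS)* designed for $l\in[m-1]$ uses $q=l/m$ and runs as follows.

1. Sample each stream $j$ up to $\tau_j$. Declare group 1 to be signals and group 2 to be noises. All streams are active.
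2. Let $R$ be the number of streams currently declared signals. Select group 1 if $R-l>\kappa_1-\kappa_2$, and group 2 otherwise. Stop if the selected group has no active stream.
3. Take one observation from the active stream with the largest key in the selected group. If this flags it, check it with $n_1$ new observations, declare it accordingly, and deactivate it. Return to step 2.

When the budget runs out, the current declarations are the output. The sampling rule does not depend on the budget.

### B. Asymptotic optimality

The count $R$ reveals the difference between the numbers of type-I and type-II errors. As long as the declarations are not yet successful, it therefore points to a group that is certain to need more work. This suffices to attain the bound of Theorem III.1.

**Theorem IV.1.** *Let $m$ be large. For all $f_0,f_1$, all $l\in[m-1]$, all $n\ge0$ and every $A$ of admissible size $s\in\{l,l+1\}$, the CSS designed for $l$ satisfies*
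$$\mathsf P_A(\text{success})\ge\Psi_s(n-n_0\varepsilon)-\varepsilon .$$
*In particular, for every admissible $s$,*
$$\Psi_s(n-n_0\varepsilon)-\varepsilon\ \le\ \mathcal S_m(s,s;n)\ \le\ \Psi_s(n+n_0\varepsilon)+\varepsilon .$$

*Proof:* See Appendix C. ∎

**Remark:** For fixed densities, $n_0$ is a constant. The CSS then matches every competitor, at all budgets simultaneously, with $O(m^{-1/25})$ extra observations per stream. This is smaller than every power of $1/\log m$. We have not tried to optimize the exponent.

## V. Unknown number of signals

Without exact knowledge of $s$, the decentralized benchmark can still be attained. It cannot be improved throughout a wide range of values of $s$.

**Theorem V.1.** *Let $m$ be large, and let $f_0,f_1$ and $n\ge0$ be arbitrary.*

*(i) There is a procedure with budget $n$, consisting of a pilot of $O(n_1m^{0.9})$ observations followed by a decentralized procedure, such that*
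$$\mathsf P_A(\text{success})\ge\Phi_{|A|}(n-n_0\varepsilon)-\varepsilon\quad\text{for every $A$ of admissible size.}$$

*(ii) For every admissible $s$ and every integer $2\le d\le s\wedge(m-s)$,*
$$\mathcal S_m(s-d,s+d;n)\le\Phi_s(n+n_0\varepsilon)+\varepsilon+O\!\left(\frac{\log d}{d}\right).$$

*Proof:* See Appendix D. ∎

## VI. The value of prior bounds

We now make the comparison explicit for exact recovery, $\kappa_1=\kappa_2=1$. The densities are fixed, $\Lambda_1$ is non-arithmetic, and the divergences $I_0=-\mathsf E_0[\Lambda_1]$ and $I_1=\mathsf E_1[\Lambda_1]$ are finite. As $m\to\infty$, we assume that
$$l/m\to\bar q\in(0,1),\qquad u-l=o(m/\log m).$$
We set
$$c_1=\frac{\bar q}{I_1},\qquad c_2=\frac{1-\bar q}{I_0},\qquad c=c_1+c_2,\qquad w_i=\frac{c_i}{c},\qquad h=-\sum_{i=1}^2w_i\log w_i .$$
The budget is centered at
$$\bar n=\mathcal L_{l/m}\big(1/(m-l),\,1/l\big)\sim c\log m.$$
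Let $G_1,G_2$ be independent Gumbel variables, with $\mathsf P(G_i\le y)=\exp(-e^{-y})$.

**Theorem VI.1.** *Fix $z\in\mathbb R$ and let $\lambda=e^{h-z/c}$.*

*(i) If $u-l\le1$, then $\mathcal S_m(l,u;\bar n+z)\to\mathsf P(c_1G_1+c_2G_2\le z)$.*

*(ii) If $u-l\to\infty$, then $\mathcal S_m(l,u;\bar n+z)\to e^{-\lambda}=\mathsf P(cG_1+ch\le z)$. This is also the limit of $\Phi_l(\bar n+z)$.*

*(iii) If $u-l=d$ is fixed, then the lower and upper limits of $\mathcal S_m(l,u;\bar n+z)$ as $m\to\infty$ are both of the form*
$$e^{-\lambda}\left(1+\frac{8\pi^2w_1w_2\,\lambda}{d^2}+o(d^{-2})\right)\qquad\text{as }d\to\infty .$$

*Proof:* See Appendix E. ∎

**Remark:** (i) The means of the first two limit laws differ by $ch$ observations per stream. If $I_0=I_1=I$, then $c=1/I$ and $h$ is the binary entropy of $\bar q$. Knowing $s$ then saves a total of
$$m\,ch\ \sim\ \frac1I\log\binom ms$$
observations, although $s$ itself carries only $O(\log m)$ bits.

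(ii) If $c_1=c_2$, the first limit equals $\lambda K_1(\lambda)$, where $K_1$ is the modified Bessel function. At $\lambda=0.1$, the limiting failure probability is $9.5\%$ for the best decentralized procedure and $1.5\%$ for the CSS.

(iii) Increasing $z$ by a small amount $y$ multiplies $e^{-\lambda}$ by about $1+\lambda y/c$. Hence bounds that are $d$ apart are worth asymptotically $8\pi^2w_1w_2c/d^2$ observations per stream, whatever the target success probability.

(iv) Both $ch$ and $w_1w_2$ vanish as $\bar q\to0$ or $\bar q\to1$. These gains are therefore specific to recovery without sparsity.

## VII. Conclusions and open problems

We have determined the optimal probability of signal recovery among all centralized procedures with a fixed total budget. It is governed by the same single-stream function $\mathcal L$ as the decentralized theory of [2]. A decentralized procedure must fix the two error levels in advance. A centralized procedure that knows the number of signals performs as if it could choose them in hindsight. This advantage decays as the inverse square of the uncertainty about that number.

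Three questions remain open. The first is the exact limit in Theorem VI.1 for each fixed $d\ge2$. The second is the number of stages a multistage procedure needs in order to attain $\Psi_s$, since the CSS is fully sequential. The third is the case where $\kappa_1$ and $\kappa_2$ grow with $m$.

## Appendix

### A. Proofs for binary testing

*Proof of Lemma II.1:* (i) The risk of a check is at most $n_1+n_0m^4m^{-5}\le 2n_1$.

(ii) The function $\mathcal L_q$ is convex, non-increasing and finite on $(0,\infty)^2$. It therefore has a subgradient $-(x_1(1-q),\,x_2q)$ at $a$, with $x_i\ge0$. Then $a$ minimizes $\mathcal L_q(a')+x_1(1-q)a'_1+x_2qa_2'$, and the infimum of this expression is $U_x(q)$. Moreover,
$$x_1(1-q)a_1/2\le\mathcal L_q(a_1/2,a_2)\le n_1,$$
so $x_1\le2n_1m^3\le n_0m^4$. The same holds for $x_2$.

(iii) Consider the map
$$x\mapsto\big(U_x^+(1-g_1)/g_1,\ U_x^+(g_2)/g_2\big).$$
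It is order-preserving and, by (i), maps $\mathcal X$ into itself. By the Knaster–Tarski theorem it has a fixed point $x$, which satisfies $x_i\le2n_1/g_i$.

The concave function $U_x^+(p)-x_2p$ is positive at $0$ and vanishes at $g_2$. It is thus non-negative to the left of $g_2$ and non-positive to the right. Similarly, $U_x^+(p)-x_1(1-p)$ is non-negative to the right of $1-g_1$ and non-positive to the left. So the SPRT always takes a minimizing action in (2). ∎

### B. Proofs for the bound on all procedures

For $q=s/m$, let $\mathsf Q$ be the law under which the streams are signals independently with probability $q$. Since $s$ is the mode of $|A|$,
$$\bar{\mathsf P}_s=\mathsf Q(\,\cdot\mid|A|=s)\le(m+1)\,\mathsf Q .$$
Hence events that are negligible under $\mathsf Q$ are negligible under $\bar{\mathsf P}_s$.

Two elementary facts will be used repeatedly.

- **(F1)** The density of $B_i$ is unimodal and bounded by $r_i$. Shifting $B_i$ by $y$ therefore changes its law by at most $r_i|y|$ in total variation.
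- **(F2)** Under $\mathsf Q$, each doubt is a martingale that starts at or below $\gamma$, so $\mathsf Q(\sigma_j<\infty)\le\gamma/\eta$. By Chernoff's bound, outside a negligible event at most $2Km^{3/4}$ streams have $\sigma_j<\infty$.

Fix a procedure with budget $n$. Let $N_j$ be the number of observations it takes from stream $j$, and let $p^j=p^j_{N_j}$. Put $e_j=1-p^j$ for $j\in\hat A$ and $e_j=p^j$ otherwise. The likelihood factorizes over the streams. Thus, under $\mathsf Q$ and given the data, the streams are misclassified independently with probabilities $e_j$.

**Lemma B.1.** *(i) The event $\{\text{success},\ \sum_je_j>\log^2m\}$ is negligible under $\mathsf Q$.*

*(ii) Outside a $\mathsf Q$-negligible event determined by the data, the following holds. If $[m]=S_1\cup S_2\cup S_*$ is a partition, and $a_1,a_2\ge m^{-2}$ satisfy $\sum_{S_1}(1-p^j)\le r_1a_1$ and $\sum_{S_2}p^j\le r_2a_2$, then*
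$$\mathcal L_q(a)\le n+2n_1|S_*|/m+n_0m^{-1/3}.$$

*Proof:* Part (i) is Chernoff's bound, applied conditionally on the data.

For (ii), fix $x\in\mathcal X$ and write $U=U_x$. Let $\theta=1/(2n_1\sqrt m)$ and $\beta=1/(1-m^{-1/2})$, so that $0\le\theta U\le m^{-1/2}$. Let $Y_t$ be the product over all streams of $1-\theta U(\cdot)$, evaluated at their posteriors after $t$ observations in total.

By (2), one observation lowers the $U$-value of the sampled stream by at most 1 in conditional expectation. Hence $\mathsf E[Y_{t+1}]\le(1+\beta\theta)\mathsf E[Y_t]$. The final value $Y$ therefore satisfies
$$\mathsf E[Y]\le e^{-\theta mU(q)+\beta\theta mn},\qquad Y\ge e^{-\beta\theta\sum_jU(p^j)}.$$
By Markov's inequality, with probability at least $1-e^{-\log^2m}$,
$$\sum_jU(p^j)+mn\ge mU(q)-2n_1\sqrt m\,(1+\log^2m).$$

Now $U_x(p)$ is 1-Lipschitz in $x$ for the maximum norm. Take a union bound over a grid of mesh $n_0/m$ in $\mathcal X$, which has $O(m^{10})$ points. Outside a negligible event, we get
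$$\sum_jU_x(p^j)+mn\ge mU_x(q)-n_0m^{2/3}\qquad\text{for all }x\in\mathcal X .$$
The sum on the left is at most $x_1r_1a_1+x_2r_2a_2+2n_1|S_*|$. Choosing $x$ as in Lemma II.1(ii) completes the proof. ∎

*Proof of Theorem III.1:* We use the groups, doubts and flags of Section IV-A with $q=s/m$. Let $V_i$ be the number of misplaced streams in group $i$, and put
$$\bar a_1=\mathsf P_0(\text{group }1),\qquad \bar a_2=\mathsf P_1(\text{group }2),\qquad \mu_i=r_i\bar a_i.$$
Steps 1–4 are carried out under $\mathsf Q$.

*Step 1: an enlarged filtration.* Let $\mathcal G_0$ be generated by the seed and the first $\tau_j$ observations of every stream $j$. Run the procedure, and count as a *step* only a request for an observation whose index lies in $(\tau_j,\sigma_j]$. When a stream is flagged, disclose its true state and all its future observations.

Let $\mathcal G_t$ be the information after $t$ steps. Every other request can be answered from this information. So the number $t^*$ of steps made by the procedure is a stopping time, and $\hat A$ is $\mathcal G_{t^*}$-measurable. After $t^*$, keep making steps by sampling the unflagged streams in rotation.

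Given $\mathcal G_t$, each unflagged stream is misplaced with probability equal to its current doubt. Let $M_i(t)$ be the sum of these doubts in group $i$. By consistency of the posterior, every misplaced stream is eventually flagged, and $M_i(t)\to0$.

The variable $M_i(0)$ is a sum of $m$ iid terms in $[0,\gamma]$ and has mean $\mu_i$. Thus $M_i(0)\le K$ and $\mu_i\le K$. By Hoeffding's inequality, the complement of
$$E_0=\{|M_i(0)-\mu_i|\le\delta,\ i=1,2\}\in\mathcal G_0$$
is negligible.

*Step 2: doubt is lost only through the chance of a catch.* Call a step a *catch* if it flags a misplaced stream. Suppose that step $t$ changes a doubt from $\omega$ to $\omega'$. Its conditional probability of being a catch is
$$h_t=\mathsf E[\omega'1\{\omega'>\eta\}\mid\mathcal G_{t-1}]\le\omega\le\eta .$$
Let $H_i(t)$ be the sum of these probabilities over the steps in group $i$ up to $t$. The variable $\tilde\omega=\omega'1\{\omega'\le\eta\}$ has conditional mean $\omega-h_t$. Hence
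$$Z_i(t)=M_i(t)+H_i(t)-M_i(0)$$
is a martingale.

The conditional variance of its increment is at most $\mathsf E[\tilde\omega^2\mid\mathcal G_{t-1}]-\omega^2+2\eta h_t$. The squares telescope, and the sum of the squared unflagged doubts is at most $\eta M_i(t)$. Therefore
$$\mathsf E[Z_i(t)^2\mid\mathcal G_0]\le\mathsf E[\eta M_i(t)+2\eta H_i(t)\mid\mathcal G_0]\le2\eta K .$$
By Doob's inequality, $\mathsf Q(\sup_t|Z_i(t)|>\delta\mid\mathcal G_0)\le2K\delta$.

*Step 3: a Poisson representation.* Define $\tilde H_i$ like $H_i$, with $-\log(1-h_t)$ in place of $h_t$. Then $H_i\le\tilde H_i\le(1+\eta)H_i$.

Take two unit-rate Poisson processes $\Pi_1,\Pi_2$, independent of each other and of $\mathcal G_0$. We may generate the steps as follows. Step $t$, in group $i$, is a catch if and only if $\Pi_i$ has a point in $(\tilde H_i(t-1),\tilde H_i(t)]$. The new information is then drawn from its conditional law given the past and this outcome. Each interval is determined by the past and lies in the unexplored part of $\Pi_i$, so the construction has the correct law.

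Let $J$ be the set of streams that are unflagged at $t^*$ and whose final decision disagrees with their group. Let $\Gamma$ be the event that, for $i=1,2$:

- (a) $\sup_t|Z_i(t)|\le\delta$;
- (b) $\Pi_i$ has no point in $[\mu_i-3\delta,\mu_i+3\delta]$, and no two points in $[0,\mu_i]$ within $2\eta$ of each other;
- (c) if $|J|\le5K$, then $J$ contains no misplaced stream.

Condition (b) fails with probability $O(\delta+K\eta)$. Given $\mathcal G_{t^*}$, condition (c) fails with probability at most $5K\eta$. Hence $\mathsf Q(\Gamma^c\mid\mathcal G_0)=O(K\delta)$.

On $\Gamma\cap E_0$ we have
$$|\tilde H_i(t)+M_i(t)-\mu_i|\le3\delta\quad\text{for all }t. \tag{3}$$
Let $t\to\infty$ and use (b). The catches in group $i$ then correspond one-to-one to the points of
$$\Xi_i=\{\mu_i-y:\ y\in\Pi_i\cap[0,\mu_i]\},$$
so $V_i=|\Xi_i|$. By (3), every point of $\Xi_i$ below $M_i(t^*)-3\delta$ corresponds to a misplaced stream that is still unflagged at $t^*$.

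Suppose, in addition, that the procedure succeeds and that $V_1,V_2\le2K$. Every member of $J$ is misplaced or misclassified, so $|J|\le5K$. By (c), all unflagged misplaced streams are then misclassified, and group $i$ has fewer than $\kappa_i$ of them. Let $\xi_i$ be the $\kappa_i$-th smallest point of $\Xi_i$, or $\mu_i$ if there is no such point. We conclude that
$$M_i(t^*)\le\xi_i+3\delta,\qquad i=1,2. \tag{4}$$

*Step 4: the budget.* Let $S_*$ consist of the streams with $N_j<\tau_j$ or $N_j\ge\sigma_j$, and let $S_i$ be the rest of group $i$. A stream with $N_j<\tau_j$ has $e_j>\gamma$. So, by Lemma B.1(i) and (F2), outside a negligible event success implies $|S_*|\le2(m/K)\log^2m$. Lemma B.1(ii) then gives
$$\mathcal L_q\Big(\frac{M_1(t^*)+\delta}{r_1},\frac{M_2(t^*)+\delta}{r_2}\Big)\le n+n_0\varepsilon. \tag{5}$$

Let $E$ be the event that the procedure succeeds and (5) holds. It suffices to bound $\bar{\mathsf P}_s(E)$. By (4), the event $E\cap\Gamma\cap E_0\cap\{V_1,V_2\le2K\}$ is contained in
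$$F=\Big\{\mathcal L_q\Big(\frac{\xi_1+4\delta}{r_1},\frac{\xi_2+4\delta}{r_2}\Big)\le n+n_0\varepsilon\Big\},$$
which depends only on $\Xi_1$ and $\Xi_2$.

*Step 5: conditioning on the number of signals.* Write $V=(V_1,V_2)$ and $|\Xi|=(|\Xi_1|,|\Xi_2|)$. The number $|A|$ is the size of group 1, minus $V_1$, plus $V_2$. It is thus determined by $\mathcal G_0$ and $V$, and
$$\bar{\mathsf P}_s(E\mid\mathcal G_0,V)=\mathsf Q(E\mid\mathcal G_0,V).$$
Let $\psi(v)=\mathsf Q(|\Xi|=v)$. Call $v$ *typical* if $v_1,v_2\le2K$ and $\psi(v)\ge K^{-4}$. Since $K^5\delta=1/K$, for typical $v$ we have on $E_0$
$$\mathsf Q(E\mid\mathcal G_0,V=v)\le\frac{\mathsf Q(F,|\Xi|=v)+O(K\delta)}{\psi(v)-O(K\delta)}\le\mathsf Q(F\mid|\Xi|=v)+O(1/K). \tag{6}$$

Under $\bar{\mathsf P}_s$, the $V_i$ are independent $\mathrm{Bin}(r_i,\bar a_i)$ variables. The ratio of the $\mathrm{Bin}(r,a)$ and $\mathrm{Poi}(ra)$ probabilities of $k$ is largest at $a=k/r$. There, by Stirling's bounds, it is at most
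$$e\sqrt{r/(r-k+1)}\le e\sqrt{k+1}.$$
Together with Chebyshev's inequality, this shows that $V$ is atypical with probability $O(1/K)+O(K^2\cdot K\cdot K^{-4})=O(1/K)$.

Given their numbers, the points of $\Xi_1$ and $\Xi_2$ are independent and uniform on $[0,\mu_1]$ and $[0,\mu_2]$. If the numbers are drawn from the above binomial laws, then $\Xi_i/r_i$ is distributed as the part of $r_i$ independent uniform variables that falls in $[0,\bar a_i]$. Hence $\xi_i/r_i$ is distributed as $B_i\wedge\bar a_i$, independently for $i=1,2$.

Averaging (6) and using the monotonicity of $\mathcal L_q$, we obtain
$$\bar{\mathsf P}_s(E)\le\mathsf P\big(\mathcal L_q(B_1+4\delta/r_1,\ B_2+4\delta/r_2)\le n+n_0\varepsilon\big)+O(1/K).$$
By (F1), this is at most $\Psi_s(n+n_0\varepsilon)+O(1/K)$, and $1/K=o(\varepsilon)$. ∎

### C. Proofs for the Count-Steered Search

*Proof of Theorem IV.1:* Here $q=l/m$, while $r_1,r_2,B_1,B_2$ refer to the true $s$. Since $\mathsf Q(|A|=l+1)\ge\mathsf Q(|A|=l)/2$, the conclusion of (F2) holds under $\mathsf P_A$, by symmetry. Run the CSS without a budget. With probability at least $1-m^{-4}$ no check errs, and we argue on that event.

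*Step 1: the selected group always needs work.* Let $V_i$ now be the current number of active misplaced streams in group $i$. After the initial sampling, $V_1$ and $V_2$ are exactly the current numbers of errors of the two types, and they never increase. Let $N^\dagger$ be the total sample size at the first visit to step 2 of the algorithm with $V_1<\kappa_1$ and $V_2<\kappa_2$. The CSS succeeds whenever $mn\ge N^\dagger$.

We have $R=s+V_1-V_2$. If $s=l$, group 1 is selected exactly when $V_1-\kappa_1>V_2-\kappa_2$. If $s=l+1$, it is selected exactly when $V_1-\kappa_1\ge V_2-\kappa_2$. In both cases the selected group maximizes $V_i-\kappa_i$. Before $N^\dagger$, the selected group therefore has $V_i\ge\kappa_i$.

*Step 2: depths.* The *depth* of a misplaced stream is its smallest key over $\tau_j\le k<\sigma_j$. For $y\in[0,\gamma]\times[0,1]$, let
$$\alpha_1(y)=\mathsf P_0(\text{group 1, depth}\le y),\qquad\alpha_2(y)=\mathsf P_1(\text{group 2, depth}\le y).$$
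Because of the tie-breaker, the non-decreasing function $\alpha_i$ takes every value in $[0,\bar a_i]$.

Give each misplaced noise the mark $\alpha_1(\text{depth})$, and every other noise an independent uniform mark on $(\bar a_1,1)$. Mark the signals in the same way, using $\alpha_2$ and $\bar a_2$. All marks are independent and uniform on $(0,1)$. We may thus take $B_1$ to be the $\kappa_1$-th smallest mark of a noise, and $B_2$ the $\kappa_2$-th smallest mark of a signal.

Let $a_1,a_2\le1$ be positive multiples of $m^{-2}$. If $a_i<\bar a_i$, choose $y_i$ with $\alpha_i(y_i)=a_i$. Otherwise let $y_i=(\gamma,1)$. Denote the first coordinate of $y_i$ by $g_i$.

At the first time a key is at most $y_i$, the $\mathsf Q$-posterior probability of being misplaced is at most $g_i$. Hence $(1-q)\alpha_1(y_1)\le g_1$ and $q\,\alpha_2(y_2)\le g_2$. It follows that $m^{-3}\le g_i\le\gamma$.

Define
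$$T_j=\inf\{k\ge0:\ (1-p_k^j,\zeta_j)\le y_1\ \text{ or }\ (p_k^j,\zeta_j)\le y_2\}\ \ge\tau_j .$$
This is the sample size of an SPRT with levels $(g_1,g_2)$. We claim that, if $a_i<B_i$ for $i=1,2$, then
$$N^\dagger\le\sum_jT_j+n_1\,\#\{j:\sigma_j<\infty\}. \tag{7}$$

Indeed, fewer than $\kappa_i$ misplaced streams in group $i$ then have depth at most $y_i$. By Step 1, whenever group $i$ is selected before $N^\dagger$, it contains an active stream with key above $y_i$. After $T_j$ observations, a stream $j$ in group $i$ has either been flagged or has key at most $y_i$. Apart from its check, it is therefore not sampled again before $N^\dagger$. This proves (7).

*Step 3: the cost of this SPRT.* A misplaced stream in group $i$ with depth at most $y_i$ is misclassified by the SPRT. So the error probabilities of the SPRT are at least $a_i\wedge\bar a_i$. With $x$ from Lemma II.1(iii),
$$\mathsf E_q[T_1]\le\mathcal L_q(a)+x_1(1-q)(a_1-\bar a_1)^++x_2q(a_2-\bar a_2)^+ .$$
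If $a_i>\bar a_i$, then $g_i=\gamma$ and $x_i\le2n_1/\gamma$. Thus, whenever $r_ia_i\le\log^2m$ for both $i$,
$$\mathsf E_q[T_1]\le\mathcal L_q(a)+8n_1K^{-1}\log^2m. \tag{8}$$

Moreover,
$$\mathsf P_q(T_1>k)\le m^3\,\mathsf E_q\Big[\sqrt{p_k(1-p_k)}\Big]\le m^3\rho^k.$$
For $k=n_0\lceil\log^2m\rceil$, this event is negligible under both $\mathsf P_0$ and $\mathsf P_1$. Apply Hoeffding's inequality to $T_j\wedge k$, and recall that $|s-l|\le1$. Outside a negligible event, simultaneously for the at most $m^4$ choices of $a$,
$$\sum_jT_j\le m\,\mathsf E_q[T_1]+n_0m^{2/3}. \tag{9}$$

*Step 4: conclusion.* The events $\{r_iB_i>\log^2m\}$ are negligible. When both $B_i\ge2m^{-2}$, let $a_i$ be the largest multiple of $m^{-2}$ strictly below $B_i$. Combine (7)–(9), (F2) and (1). With probability $1-O(m^{-4})$,
$$N^\dagger/m\le\mathcal L_{s/m}(B_1-2m^{-2},\ B_2-2m^{-2})+n_0\varepsilon .$$
This also holds when some $B_i<2m^{-2}$, as the right-hand side is then infinite. By (F1),
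$$\mathsf P_A(N^\dagger\le mn)\ge\Psi_s(n-n_0\varepsilon)-O(1/m).$$
The upper bound on $\mathcal S_m(s,s;n)$ follows from Theorem III.1. ∎

### D. Proofs for an unknown number of signals

*Proof of Theorem V.1(i):* We may assume that $n'=n-n_0\varepsilon\ge0$. Draw $\lceil m^{0.9}\rceil$ streams at random with replacement, and check each with new observations. By Hoeffding's inequality, this yields an interval $\mathcal I$ of admissible values, of length at most $2m^{0.6}$, which contains $|A|$ outside a negligible event.

We claim that there is a test with $T\le2n_1$ and error probabilities $a$ such that, for every $s\in\mathcal I$,
$$\mathsf E_{s/m}[T]\le n'+O(n_1m^{-0.1}),\qquad\mathsf P(B_1>a_1,B_2>a_2)\ge\Phi_s(n')-\varepsilon/2. \tag{10}$$
Granting this, apply the test to new observations in every stream, and output an arbitrary set if the budget runs out. By Hoeffding's inequality the latter event is negligible, and (i) follows.

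To prove (10), call a test *good for $s$* if it has $\mathsf E_{s/m}[T]\le n'+1/m$ and, applied to all streams, succeeds with probability at least $\Phi_s(n')-1/m$ when there are $s$ signals. There are three cases.

Suppose first that $\mathcal I\subseteq[m^{0.9},m-m^{0.9}]$. Take a good test for the value in $\mathcal I$ that maximizes $\Phi_s(n')$, and truncate it. Then (10) follows from
$$0\le\mathsf P(\mathrm{Bin}(r,a)<\kappa)-\mathsf P(\mathrm{Bin}(r+1,a)<\kappa)=\frac{\kappa}{r+1}\mathsf P(\mathrm{Bin}(r+1,a)=\kappa)\le\frac\kappa{r+1}.$$

Suppose next that $\mathcal I\subseteq[0,2m^{0.9}]$. Choose a good test for each $s\in\mathcal I$ with $\Phi_s(n')>\varepsilon/2$. If there is no such $s$, take $T=0$. Each chosen test must have $a_1\le m^{-1}\log^2m$. Take the one with the smallest $a_2$, truncate it, and let it select $f_1$ only after confirmation by a check. This adds $O(n_1m^{-0.1})$ to the expected sample size, makes $a_1\le m^{-5}$, and adds at most $2m^{-5}$ to $a_2$. So (10) holds.

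The remaining case, $\mathcal I\subseteq[m-2m^{0.9},m]$, is symmetric. ∎

*Proof of Theorem V.1(ii):* We use the following bound [21]: a sum of independent Bernoulli variables is within the largest of their parameters, in total variation, of the Poisson law with the same mean.

Fix a procedure, and let $\mathsf Q$ and $e_j$ be as in Appendix B. Let $\mathcal D$ be the event that $\sum_je_j\le\log^2m$ and that the conclusion of Lemma B.1(ii) holds. Success outside $\mathcal D$ is negligible.

Put $S_*=\{j:e_j>m^{-1/2}\}$. Let $\hat\lambda_1$ and $\hat\lambda_2$ be the sums of $e_j$ over $\hat A\setminus S_*$ and $\hat A^c\setminus S_*$. On $\mathcal D$ we have $|S_*|\le m^{1/2}\log^2m$, and so
$$\mathcal L_q(a)\le n+n_0\varepsilon,\qquad\text{where }a_i=(\hat\lambda_i+1/m)/r_i. \tag{11}$$

Let $\theta=2d^{-1}\log d$ and $\nu(k)=e^{-\theta|k-s|}$. Let $W_1,W_2$ be the numbers of errors of the two types. They are independent given the data, and $|A|=|\hat A|-W_1+W_2$. Conditionally on the data,
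$$\frac{\mathsf E[\nu(|A|);\text{success}]}{\mathsf E[\nu(|A|)]}\le\prod_{i=1}^2\frac{e^{\theta\kappa_i}\,\mathsf Q(W_i<\kappa_i)}{\mathsf E[e^{-\theta W_i}]}\le\prod_{i=1}^2e^{2\theta\kappa_i}\,\tilde{\mathsf Q}(W_i<\kappa_i). \tag{12}$$
Here $\tilde{\mathsf Q}$ is the conditional law tilted by $e^{-\theta(W_1+W_2)}$. Under it the errors remain independent, with probabilities at least $e^{-\theta}e_j$.

Discard the streams in $S_*$ and apply the Poisson approximation. The derivative of $\mathsf P(\mathrm{Poi}(y)<\kappa)$ with respect to $\log y$ lies in $[-\kappa,0]$, so
$$\tilde{\mathsf Q}(W_i<\kappa_i)\le\mathsf P(\mathrm{Poi}(r_ia_i)<\kappa_i)+\kappa_i\theta+2m^{-1/2}.$$

Let $C$ be a large constant. If $a_i>C\theta$, the Poisson probability is at most $1/d$, because $r_i\ge d$. Otherwise it is at most $\mathsf P(B_i>a_i)+C\theta$, again by [21]. By (11), the ratio in (12) is therefore at most
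$$\Phi_s(n+n_0\varepsilon)+O(\theta+m^{-1/2})\qquad\text{on }\mathcal D.$$

Now take expectations, and note that $\mathsf E[\nu(|A|)]\ge1/(m+1)$. The same bound then holds for the average of $\bar{\mathsf P}_k(\text{success})$ with weights proportional to $\nu(k)\mathsf Q(|A|=k)$. Since $s$ is the mode of $|A|$, the values with $|k-s|>d$ have total weight at most $2e^{-\theta d}/\theta=O(1/d)$. ∎

### E. Proofs for the value of prior bounds

Let $t_1(y)$ be the $\mathsf P_1$-expected time for $\Lambda$ to reach $[y,\infty)$, and $t_2(y)$ the $\mathsf P_0$-expected time for it to reach $(-\infty,-y]$. We use the following consequences of the renewal theorem for ladder heights [22, Ch. VIII]. As $y\to\infty$,
$$t_1(y+b)-t_1(y)\to b/I_1,\qquad t_2(y+b)-t_2(y)\to b/I_0,$$
and, for some constants $C_1,C_2>0$,
$$e^y\,\mathsf P_0(\sup_k\Lambda_k\ge y)\to C_1,\qquad e^y\,\mathsf P_1(\inf_k\Lambda_k\le-y)\to C_2 .$$

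For $\lambda_1,\lambda_2>0$, let $\mathsf{SPRT}(\lambda_1,\lambda_2)$ be the test that stops when $\Lambda$ leaves $(-y_2,y_1)$, where
$$y_1=\log\big(C_1(m-l)/\lambda_1\big),\qquad y_2=\log\big(C_2\,l/\lambda_2\big).$$

**Lemma E.1.** *Uniformly in $s\in[l,u]$, this test has error probabilities $(\lambda_i+o(1))/r_i$. Moreover, both its expected sample size under $\mathsf P_{s/m}$ and $\mathcal L_{s/m}(\lambda_1/r_1,\lambda_2/r_2)$ equal*
$$\bar n-c_1\log\lambda_1-c_2\log\lambda_2+o(1).$$

*Proof:* A noise crosses $-y_2$ and later $y_1$ with probability at most $e^{-y_1-y_2}=O(m^{-2})$. The symmetric statement holds for a signal. This gives the error probabilities.

Since $t_1(y)=O(1+y)$, a change of measure gives
$$t_1(y_1)-\mathsf E_1[T]=\mathsf E_0\big[t_1(y_1-\Lambda_T)\,e^{\Lambda_T};\ \Lambda_T\le-y_2\big]=O(m^{-1}\log m).$$
Likewise, $\mathsf E_0[T]=t_2(y_2)+o(1)$. As $u-l=o(m/\log m)$, it follows that
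$$\mathsf E_{s/m}[T]=\bar n'-c_1\log\lambda_1-c_2\log\lambda_2+o(1),$$
where $\bar n'$ does not depend on $s,\lambda_1,\lambda_2$.

By Lemma II.1(iii), $\mathsf E_{s/m}[T]$ equals $\mathcal L_{s/m}$ at the error probabilities of the test. Perturbing the $\lambda_i$ and using monotonicity gives the same expansion for $\mathcal L_{s/m}(\lambda_1/r_1,\lambda_2/r_2)$. The case $s=l$, $\lambda_1=\lambda_2=1$ shows that $\bar n'=\bar n+o(1)$. ∎

By monotonicity, the expansion of $\mathcal L_{s/m}$ is locally uniform in $(\lambda_1,\lambda_2)$. It also has the following consequence. If $\mathcal L_{s/m}(a)\le\bar n+z+o(1)$ and $r_ia_i\to\lambda_i<\infty$ along a subsequence, then $\lambda_1,\lambda_2>0$ and $\sum_ic_i\log\lambda_i\ge-z$. Equivalently,
$$\sum_{i=1}^2w_i\log\frac{\lambda_i}{w_i\lambda}\ge0. \tag{13}$$

*Proof of Theorem VI.1(i) and (ii):* The pair $(-\log(r_1B_1),-\log(r_2B_2))$ converges in law to $(G_1,G_2)$. So (i) follows from Lemma E.1 and Theorems III.1 and IV.1.

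Since $\log y\le y-1$, condition (13) implies $\lambda_1+\lambda_2\ge\lambda$, with equality at $\lambda_i=w_i\lambda$. Hence $\Phi_s(\bar n+z+o(1))\to e^{-\lambda}$, uniformly in $s\in[l,u]$. Now (ii) follows from Theorem V.1, whose second part is applied at the midpoint of $[l,u]$. ∎

*Proof of the upper bound in Theorem VI.1(iii):*

*Step 1: a weighted bound.* Define $\nu$ on the integers by
$$\nu(x)=\begin{cases}\sin^2(\pi x/d),&0<x<d,\\ d^{-3}e^{-\operatorname{dist}(x,[0,d])},&\text{otherwise.}\end{cases}$$
Then $\sum_x\nu(x)=d/2+O(d^{-3})$. Let $\nu^*(x)$ be the infimum, subject to (13), of
$$F_x(\lambda_1,\lambda_2)=\sum_{v_1,v_2\ge0}\nu(x-v_1+v_2)\frac{\lambda_1^{v_1}\lambda_2^{v_2}}{v_1!\,v_2!}.$$
We claim that
$$\limsup_m\ \mathcal S_m(l,l+d;\bar n+z)\le\sum_{x\in\mathbb Z}\nu(x)\Big/\sum_{x=0}^d\nu^*(x). \tag{14}$$

Fix a procedure, and use $\mathsf Q$, $\mathcal D$ and $\hat\lambda_i$ from Appendix D with $s=l$. Given the data, $\mathsf Q(W_i=v)/\mathsf Q(W_i=0)$ is the $v$-th elementary symmetric polynomial in the corresponding odds $e_j/(1-e_j)$. Discarding $S_*$ shows that it is at least $((\hat\lambda_i-vm^{-1/2})^+)^v/v!$.

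Put $x=|\hat A|-l$. It follows that, uniformly on $\mathcal D\cap\{0\le x\le d\}$,
$$\frac{\mathsf E[\nu(|A|-l)\mid\text{data}]}{\mathsf Q(\hat A=A\mid\text{data})}\ge\nu^*(x)-o(1).$$
To see this, pass to a subsequence along which $x$ is constant and $(\hat\lambda_1,\hat\lambda_2)$ converges in $[0,\infty]^2$. If a limit is infinite, the ratio diverges, because $\nu>0$. Otherwise the limit satisfies (13), by (11), and Fatou's lemma applies.

Multiply by the denominator and take expectations. We have $\mathsf Q(|A|=l+x)\le\mathsf Q(|A|=l)$ for all $x$, and the ratio of the two tends to 1 for fixed $x$. Therefore
$$\sum_{x=0}^d\nu^*(x)\,\bar{\mathsf P}_{l+x}(\text{success})\le\sum_x\nu(x)+o(1),$$
which proves (14).

*Step 2: a lower bound on $\nu^*$.* For $b>0$, let $Y_i\sim\mathrm{Poi}(bw_i\lambda)$ be independent, and let $Z=Y_1-Y_2$. Then
$$F_x(\lambda_1,\lambda_2)=e^{b\lambda}\,\mathsf E\Big[\nu(x-Z)\prod_i\Big(\frac{\lambda_i}{bw_i\lambda}\Big)^{Y_i}\Big].$$
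Jensen's inequality and (13) give
$$\log\nu^*(x)\ge\lambda(b-b\log b)+\mathsf E[\log\nu(x-Z)]. \tag{15}$$

On $(0,d)$, regard $\nu$ as a smooth function. Put $\varphi=\log\nu$ and $\Delta=(w_1-w_2)\lambda$, so that $Z$ has mean $b\Delta$ and variance $b\lambda$. Suppose that $k=x\wedge(d-x)\ge d^{1/4}$, and choose $b=1-\Delta\varphi'(x)/\lambda$.

Within distance $k/2$ of $x$, we have $\varphi^{(j)}=O(k^{-j})$ for $j=1,2,3$. The event $\{|Z|>k/2\}$ contributes $O(k^{-3})$ to the expansion below, since $|\log\nu(x-Z)|\le3\log d+|Z|$ and $Z$ has Poisson tails. Taylor's theorem in (15) yields
$$\log\nu^*(x)\ge\lambda+\varphi-\Delta\varphi'+\frac{\Delta^2}{2\lambda}(\varphi')^2+\frac{\lambda+\Delta^2}{2}\varphi''-O(k^{-3}).$$
Now exponentiate, and use $\nu''/\nu=\varphi''+(\varphi')^2$, $\lambda-\Delta^2/\lambda=4w_1w_2\lambda$ and $\nu(x)=O(k^2/d^2)$. This gives
$$e^{-\lambda}\nu^*(x)\ge\nu-\Delta\nu'+\frac{\lambda+\Delta^2}2\nu''-2w_1w_2\lambda\frac{(\nu')^2}{\nu}-O\Big(\frac1{kd^2}\Big).$$

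Sum over the $x$ with $k\ge d^{1/4}$. By symmetry $\sum\nu'=0$, while
$$\sum\nu=\frac d2-O(d^{-5/4}),\qquad\sum\nu''=O(d^{-7/4}),\qquad\sum\frac{(\nu')^2}\nu=\frac{2\pi^2}d+O(d^{-7/4}).$$
Hence
$$\sum_{x=0}^d\nu^*(x)\ge e^\lambda\,\frac d2\Big(1-\frac{8\pi^2w_1w_2\lambda}{d^2}-O(d^{-9/4})\Big),$$
and (14) gives the upper bound. ∎

*Proof of the lower bound in Theorem VI.1(iii):* Fix $b\in(0,\pi)$. Let $\chi$ be a smooth, compactly supported function on $\mathbb R$ with
$$\chi(y)=-4w_1w_2\,b\tan\big(b(y-\tfrac12)\big)\qquad\text{for }y\in[0,1],$$
and put $\phi(x)=\chi(x/d)/d$. Consider the following procedure.

1. Apply $\mathsf{SPRT}(2w_1\lambda,2w_2\lambda)$ to every stream. Let $R$ be the number of streams declared signals, and set $t=\phi(R-l)$.
2. Continue every stream until $\mathsf{SPRT}(w_1\lambda e^{t/w_1},\,w_2\lambda e^{-t/w_2})$ stops, and output the resulting decisions.

For large $d$, the second continuation region contains the first, so this is well defined.

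For fixed $d$, there are finitely many possible values of $t$. For each of them, the second test has expected sample size $\bar n+z+o(1)$, by Lemma E.1, and the total sample size concentrates as in (9). The procedure thus respects any budget $\bar n+z'$ with $z'>z$, with probability tending to one. The bound (16) below is continuous in $z$. So we may design the procedure for a slightly smaller $z$ and ignore the budget.

With probability $1-O(1/m)$, no noise crosses the first lower threshold and later the first upper one, and no signal does the reverse. On that event, a noise is misclassified by one of our tests exactly when its $\sup_k\Lambda_k$ reaches the upper threshold of that test. The symmetric statement holds for a signal.

Let $|A|=l+x$ with $0\le x\le d$. Consider the event that the first step makes $(v_1,v_2)$ errors and the second makes none. On it, $t=\phi(x+v_1-v_2)$. By the Poisson limit of the multinomial law, its probability tends to
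$$e^{-2\lambda}\,\frac{\big(w_1\lambda(2-e^{t/w_1})\big)^{v_1}}{v_1!}\ \frac{\big(w_2\lambda(2-e^{-t/w_2})\big)^{v_2}}{v_2!}.$$
Let $Y_i\sim\mathrm{Poi}(w_i\lambda)$ be independent, and let $Z=Y_1-Y_2$. Summing over $(v_1,v_2)$ gives
$$\liminf_m\mathsf P_A(\text{success})\ge e^{-\lambda}\,\mathsf E\Big[\big(2-e^{\phi(x+Z)/w_1}\big)^{Y_1}\big(2-e^{-\phi(x+Z)/w_2}\big)^{Y_2}\Big]. \tag{16}$$

We have $\log(2-e^y)=-y-y^2+O(y^3)$ and $\phi^{(j)}=O(d^{-1-j})$. The variable $Y=Y_1/w_1-Y_2/w_2$ satisfies
$$\mathsf E[Y]=0,\qquad\mathsf E[YZ]=2\lambda,\qquad\mathsf E[Y^2]=\mathsf E\Big[\frac{Y_1}{w_1^2}+\frac{Y_2}{w_2^2}\Big]=\frac{\lambda}{w_1w_2}.$$
The Poisson variables have all exponential moments. So, uniformly in $0\le x\le d$, the expectation in (16) equals
$$1-2\lambda\phi'(x)-\frac{\lambda\,\phi(x)^2}{2w_1w_2}+O(d^{-3})=1+\frac{8b^2w_1w_2\lambda}{d^2}+O(d^{-3}),$$
where the last step uses $\sec^2-\tan^2=1$. Letting $d\to\infty$ and then $b\uparrow\pi$ completes the proof. ∎
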